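# One Loop Goal or Undecidability: Termination of Append Programs with Regular Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loop goals characterize non-termination of a logic program only when infinitely many of them occur, so termination predictors must guess from the first few. We determine when no guess is needed for *append programs* with concrete queries. These are moded recursive programs on lists over a finite alphabet. They take lists apart only by `append` and inspect them only by a finite set of regular tests, which includes non-emptiness. Negation is confined to the tests. For every such set, either termination is undecidable, or non-termination is equivalent to the presence of a single loop goal, defined by an order computed from the tests. It is decidable which case holds. When the tests range over all decidable cases, termination is $\mathbf F_{\varepsilon_0}$-complete. For membership tests, with the alphabet part of the input, it is $\mathbf F_{\omega^{\omega^\omega}}$-complete. We prove that termination of pushdown lossy channel systems is also $\mathbf F_{\omega^{\omega^\omega}}$-complete.

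## 1. Introduction

Termination of logic programs is undecidable, so every method of analysis gives something up. Static methods give up completeness. They search the program text for level mappings, norms and size relations that suffice for termination [Apt and Pedreschi 1993; Lindenstrauss and Sagiv 1997; Decorte et al. 1999]. De Schreye and Decorte [1994] survey this line of work.

Shen et al. [2003] proposed a dynamic approach. They call a goal a *loop goal* of an earlier one when the earlier selected atom is an ancestor of the later one and can be obtained from it by deleting symbols. They proved that a derivation is infinite exactly when it contains an infinite chain of loop goals. An infinite chain cannot be observed, so they suggested predicting non-termination from a chain of two or three. This gives up certainty, but it works very well in experiments. Shen et al. [2009] obtained correct predictions on all programs of the 2007 Termination Competition on which their tool finished in time. They also noted that no mathematical rule is available for choosing the length of the chain.

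Two questions arise. When is a finite observation of loop goals an exact test for termination? And where termination is decidable, can some other method do better?

We answer both for *append programs* with concrete queries. Such a program is moded and works on lists over a finite alphabet. It may use arbitrary recursion, and it may copy, discard, concatenate and split lists. It inspects lists only through a finite set $\mathcal T$ of regular tests, such as $member(a,X)$ or $\neg member(a,X)$. Non-emptiness is always one of the tests, and negation occurs only in tests. Our results are as follows.

1. **A dichotomy.** If termination of the programs over $\mathcal T$ is decidable by any method, then it is decided by looking for one loop goal, with respect to an order computed from $\mathcal T$. A decidable condition, *tameness*, tells whether this is the case.
2. **The cost of the decidable side.** When a tame $\mathcal T$ is part of the input, termination is complete for the fast-growing class $\mathbf F_{\varepsilon_0}$. The search for a loop goal attains this bound.
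3. **The original loop goals.** For membership tests, our loop goals are those of Shen et al. With the alphabet part of the input, termination is then $\mathbf F_{\omega^{\omega^\omega}}$-complete, and the search again attains the bound. The same completeness holds for termination of lossy channel systems with a pushdown stack, whose complexity was, to our knowledge, open.

The boundary is delicate. Testing whether two given elements are adjacent in a list keeps termination decidable, while testing for three equal neighbours does not. One test $\neg member(a,X)$ is harmless, while two different ones are not.

Section 2 defines the programs and their loop goals. Section 3 proves the dichotomy and Section 4 the complexity results. Section 5 discusses earlier work, including the theory of orders on words that we use, and Section 6 concludes.

### 1.1 Preliminaries

We follow Lloyd [1987] for logic programming and always select the left-most subgoal. When an atom $A$ is resolved with a clause, $A$ and its ancestors become the *ancestors* of the body literals. An ancestor is recorded in the form it had when selected.

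Throughout, $\Sigma$ is a finite non-empty set of constants. We identify the list $[a_1,\dots,a_n]$ with the word $a_1\cdots a_n$, and write $\epsilon$ for the empty word. A *subword* is obtained by deleting letters, and a *factor* is a contiguous subword.

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence has indices $i<j$ with $x_i\le x_j$. Finite disjoint unions and products of wqos are wqos. If $X$ is a wqo, so is the set $X^*$ of lists over $X$ [Higman 1952]. Here $(x_1,\dots,x_n)\le(y_1,\dots,y_m)$ means that $x_j\le y_{i_j}$ for all $j$, for some $i_1<\dots<i_n$.

Ordinals below $\varepsilon_0$ are written in Cantor normal form. The natural sum is $\oplus$, and $N\beta$ is the largest coefficient occurring hereditarily in $\beta$. Let $\omega_1=\omega$ and $\omega_{n+1}=\omega^{\omega_n}$. We use the fundamental sequences
$$(\gamma+\omega^{\beta+1})(x)=\gamma+\omega^\beta\cdot(x+1),\qquad(\gamma+\omega^\lambda)(x)=\gamma+\omega^{\lambda(x)},\qquad\varepsilon_0(x)=\omega_{x+1},$$
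where $\lambda$ is a limit. The fast-growing functions are
$$F_0(x)=x+1,\qquad F_{\alpha+1}(x)=F_\alpha^{x+1}(x),\qquad F_\lambda(x)=F_{\lambda(x)}(x).$$

The following classes are from Schmitz [2016]. For $\omega\le\alpha\le\varepsilon_0$, the class $\mathscr F_{<\alpha}$ consists of the functions computable in time $F_\beta^c(n)$ for some $\beta<\alpha$ and constant $c$. It contains the primitive recursive functions and is closed under composition. The class $\mathbf F_\alpha$ consists of the problems decidable in time $F_\alpha(p(n))$ for some $p\in\mathscr F_{<\alpha}$. Hardness refers to many-one reductions in $\mathscr F_{<\alpha}$.

## 2. Append Programs with Regular Tests

Each predicate has fixed input and output positions. We write inputs before a semicolon and outputs after it. A literal without a semicolon has only inputs.

**Definition 2.1.** A *test set* is a finite set $\mathcal T$ of regular languages over $\Sigma$, given by finite automata, such that $\Sigma^+\in\mathcal T$. Its *library literals* are:

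- $cat(X,Y;Z)$ and $split(Z;X,Y)$, which both stand for $append(X,Y,Z)$;
- for each $T\in\mathcal T$, a test $T(X)$, which succeeds when $X\in T$.

In Prolog, a test may be an atom that runs an automaton, or the negation of such an atom. On ground inputs a library literal terminates and does not flounder. We therefore evaluate it in one step, with one child for each answer. This does not affect termination.

**Definition 2.2.** An *append program over $\mathcal T$*, or *$\mathcal T$-program*, is a finite set of clauses
$$p(\bar X;\bar s_0)\leftarrow q_1(\bar s_1;\bar Y_1),\dots,q_n(\bar s_n;\bar Y_n)\qquad(n\ge0)$$
that satisfy three conditions.

1. The predicate $p$ is not a library predicate.
2. The tuples $\bar X,\bar Y_1,\dots,\bar Y_n$ consist of pairwise distinct variables.
3. Every term of $\bar s_i$ is a word over $\Sigma$ or one of these variables. For $i\ge1$, only variables of $\bar X,\bar Y_1,\dots,\bar Y_{i-1}$ are allowed.

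A *call* is a non-library atom whose inputs are words and whose outputs are distinct variables. A top goal $G_0$ consists of one call.

In every goal derived from $G_0$, the outputs of the subgoals are pairwise distinct variables, and each input is a word or an output of an earlier subgoal. Each derivation step preserves this property. Hence every selected subgoal has ground inputs, and its answers are ground.

Let $GT_{G_0}$ be the finitely branching tree of all derivations from $G_0$. Since negation occurs only in tests, this tree is finite exactly when the generalized SLDNF-tree of Shen et al. [2003] is finite. The problem $\mathrm{TERM}(\mathcal T)$ asks, given a $\mathcal T$-program and a top goal, whether $GT_{G_0}$ is finite.

We next adapt loop goals to the tests.

**Definition 2.3.** Write $u\preceq v$ if $xuy\in T$ implies $xvy\in T$ for all $T\in\mathcal T$ and all words $x,y$. For $a\in\Sigma$, let $K_a=\{v:a\preceq v\}$. A word $u$ is a *$\mathcal T$-projection* of $v$, written $u\sqsubseteq v$, if either

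- $u=a_1\cdots a_n$ with $n\ge1$ and $v\in K_{a_1}\cdots K_{a_n}$, or
- $u=\epsilon$ and $\epsilon\preceq v$.

The relation $\preceq$ is a quasi-order compatible with concatenation. Since $\Sigma^+\in\mathcal T$, no $K_a$ contains $\epsilon$.

Whether $xvy\in T$ depends only on the maps that $x$, $v$ and $y$ induce on the states of a deterministic automaton for $T$. So we can compute a finite set $C_a$ of triples such that
$$K_a=\{v: xvy\in T\text{ for all }(x,T,y)\in C_a\}.\tag{1}$$
In particular $K_a$ is regular. For the same reason, $\preceq$ and $\sqsubseteq$ are decidable in elementary time.

**Lemma 2.4.**

1. *If $u\sqsubseteq v$ then $u\preceq v$. In particular, $u\in T$ implies $v\in T$ for every $T\in\mathcal T$.*
2. *If $u_1\sqsubseteq v_1$ and $u_2\sqsubseteq v_2$ then $u_1u_2\sqsubseteq v_1v_2$.*
3. *If $u_1u_2\sqsubseteq v$ then $v=v_1v_2$ with $u_1\sqsubseteq v_1$ and $u_2\sqsubseteq v_2$.*
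4. *The relation $\sqsubseteq$ is reflexive and transitive.*

*Proof.* Item 1 follows from compatibility of $\preceq$ with concatenation. Item 2 is clear if $u_1,u_2$ are both empty or both non-empty. In the remaining cases, use that $\epsilon\preceq w$ implies $wK_a\subseteq K_a$ and $K_aw\subseteq K_a$. Item 3 is clear if both words are non-empty. Otherwise choose an $i$ with $u_i=\epsilon$ and take $v_i=\epsilon$.

Reflexivity holds because $a\in K_a$ and $\epsilon\preceq\epsilon$. Let $a_1\cdots a_n\sqsubseteq v\sqsubseteq w$ with $n\ge1$, and write $v=v_1\cdots v_n$ with $a_i\preceq v_i$. By items 3 and 1, $w=w_1\cdots w_n$ with $v_i\preceq w_i$, so $w_i\in K_{a_i}$. Transitivity from $\epsilon$ follows from item 1. ∎

**Definition 2.5.** For literals $A,B$ with ground inputs, write $A\sqsubseteq B$ if they have the same predicate and each input of $A$ is a $\mathcal T$-projection of the corresponding input of $B$. A goal is a *$\mathcal T$-loop goal* if its selected subgoal is a call $B$ with an ancestor $A\sqsubseteq B$.

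**Example 2.1.** Let $\mathcal M_\Sigma$ consist of $\Sigma^+$ and the membership tests $\Sigma^*a\Sigma^*$ for $a\in\Sigma$. Then $K_a=\Sigma^*a\Sigma^*$, and $\sqsubseteq$ is the subword order. An embedding between the symbol strings of two calls with the same predicate must match the $i$th list with the $i$th list. So, on calls, $\mathcal M_\Sigma$-loop goals are the loop goals of Shen et al. [2003].

**Example 2.2.** Let $\Sigma=\{a,b\}$, and let $\mathcal T$ be $\mathcal M_\Sigma$ together with $\neg member(a,X)$. Consider the top goal $\leftarrow p([\,])$ and the program
$$\begin{aligned}p(X)&\leftarrow\neg member(a,X),\ cat([a],X;Y),\ p(Y).\\p(X)&\leftarrow split(X;U,V),\ member(a,U),\ cat([b],V;Y),\ p(Y).\end{aligned}$$
The first clause leads to $p([a])$. This is a loop goal in the original sense, although the first clause alone terminates. It is not a $\mathcal T$-loop goal, because $\epsilon\not\preceq a$. The second clause then leads to $p([b])$. This is a $\mathcal T$-loop goal, and the derivation does continue forever, through $p([a,b])$, $p([b,b])$, and so on.

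## 3. Characterizing Decidability of Termination

**Definition 3.1.** A word $awa$, with $a\in\Sigma$ and $w\in\Sigma^*$, is *contractible* if $a\preceq awa$. The test set $\mathcal T$ is *tame* if only finitely many words have no contractible factor.

The contractible words form the regular language $\bigcup_a(K_a\cap a\Sigma^*a)$. The words without a contractible factor therefore form a regular language that can be computed from $\mathcal T$. Hence tameness is decidable in elementary time.

Here is our main theorem.

**Theorem 3.2.** *For every test set $\mathcal T$, the following are equivalent.*

- *(a) $\mathcal T$ is tame.*
- *(b) $\sqsubseteq$ is a wqo on $\Sigma^*$.*
- *(c) For every $\mathcal T$-program and top goal $G_0$, the tree $GT_{G_0}$ is infinite if and only if it contains a $\mathcal T$-loop goal.*
- *(d) $\mathrm{TERM}(\mathcal T)$ is decidable.*

The equivalence of (a) and (b) is an instance of a theorem of Bucher et al. [1985]. We include a proof because Section 4 needs a quantitative form of it.

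The proof of the theorem rests on three lemmas. The first shows that a $\mathcal T$-loop goal is never a false alarm.

**Lemma 3.3.** *For any test set $\mathcal T$, if $GT_{G_0}$ contains a $\mathcal T$-loop goal, then it is infinite.*

*Proof.* We claim that if $A\sqsubseteq A'$ and $A$ has an answer $\bar v$, then $A'$ has an answer $\bar v'$ with $\bar v\sqsubseteq\bar v'$ componentwise. For library literals this is Lemma 2.4(1)–(3).

For calls, use induction on the length of the refutation. The clause applied to $A$ also applies to $A'$, since its head inputs are distinct variables. Solve its body from left to right for both calls. We maintain that the value of each bound variable for $A$ is a $\mathcal T$-projection of its value for $A'$. The inputs of the next body literal are then related, so the induction hypothesis or the library case provides related answers. At the end the head outputs are related, which proves the claim.

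Say that $A$ *invokes* a call $B$ if, for some clause of $A$ and some answers to its first $i-1$ body literals, the $i$th body literal becomes $B$. Stopping the argument above at the $i$th literal gives:

> (∗) If $A\sqsubseteq A'$ and $A$ invokes $B$, then $A'$ invokes some $B'$ with $B\sqsubseteq B'$.

A $\mathcal T$-loop goal provides a non-empty chain of invocations from a selected call $A_0$ to a call $A_1$ with $A_0\sqsubseteq A_1$. By (∗), a chain of the same length leads from $A_1$ to some $A_2$ with $A_1\sqsubseteq A_2$, and this repeats forever. A call invoked by a selected call is itself selected at a deeper node. So the tree is infinite. ∎

The second lemma represents words by nested lists of bounded depth.

**Definition 3.4.** A *space* is a finite, possibly empty, disjoint union of blocks. A *block* is a product $X_1^*\times\dots\times X_d^*$, where $d\ge0$ and the $X_i$ are previously formed spaces. For $d=0$ the block is a single point. Elements of different blocks are incomparable, tuples are compared componentwise, and lists are compared as in Higman's lemma.

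The *size* $|x|$ of an element is its number of list entries, counted at all depths. The size of a word is its length. A *reflection* is a map $h$ such that $h(x)\le h(y)$ implies $x\le y$, and $|h(x)|\le|x|$.

Every space is a wqo. A product of spaces is again a space, by distributing the product over the unions.

**Lemma 3.5.** *If $\mathcal T$ is tame, there is a reflection from $(\Sigma^*,\sqsubseteq)$ into a space $W$. An expression for $W$ can be computed primitive recursively from $\mathcal T$.*

*Proof.* Compute $m$ such that every word of length $m$ has a contractible factor. Let $R_a$ be the set of words $w$ such that $awa$ is contractible and $|awa|\le m$. Let $V_{a,0}$ be a single point, and put
$$V_{a,j+1}=\Big(\bigsqcup_{c_1\cdots c_n\in R_a}V_{c_1,j}\times\dots\times V_{c_n,j}\Big)^{*},\qquad W=\bigsqcup_{c_1\cdots c_n\in\Sigma^*,\ n<m}V_{c_1,m}\times\dots\times V_{c_n,m}.$$

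Each element has a *yield* $y(\cdot)\in\Sigma^*$. The point of $V_{a,0}$ has yield $a$. The yield of a tuple is the concatenation of the yields of its components. A list $(B_1,\dots,B_k)\in V_{a,j+1}$ has yield
$$a\,y(B_1)\,a\,y(B_2)\,a\cdots y(B_k)\,a.$$
We view an element of $W$ as a forest. Its nodes at depth $i$ are elements of spaces $V_{a,m-i}$, and each node *owns* the letters $a$ displayed in its yield.

*Step 1: every word $x$ is the yield of an element of $W$.* Use induction on $|x|$. If $|x|<m$, take one root with an empty list for each letter.

Otherwise $x=x_1awa\,x_2$, where $|x_1awa|\le m$ and $w\in R_a$. By induction, $x_1a\,x_2$ is the yield of a forest. Let $\nu$ be the node that owns the displayed $a$. Every proper ancestor of $\nu$ owns a letter of $x_1$. So $\nu$ has depth at most $|x_1|<m$, and is therefore a list. At the place of the displayed $a$, insert into this list an entry from the summand $w$ whose components have one-letter yields. The new forest has yield $x$.

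*Step 2: $a\preceq y(t)$ for all $t\in V_{a,j}$.* Use induction on $j$, the case $j=0$ being trivial. An entry $B$ from the summand $w$ satisfies $w\preceq y(B)$, so $a\preceq awa\preceq a\,y(B)\,a$. Apply this once for each entry of $t$, always to the last $a$.

*Step 3: $t\le t'$ in $V_{a,j}$ implies $y(t)\sqsubseteq y(t')$.* Again use induction on $j$. Let the entries $B_1,\dots,B_k$ of $t$ be matched to entries $B'_1,\dots,B'_k$ of $t'$. Then
$$y(t')=v_0\,y(B'_1)\,v_1\cdots y(B'_k)\,v_k,$$
where each $v_i$ is the yield of a possibly empty list of unmatched entries. Step 2 gives $a\sqsubseteq v_i$. Matched entries lie in the same summand, so $y(B_i)\sqsubseteq y(B'_i)$ by induction and Lemma 2.4(2). Another use of Lemma 2.4(2) gives $y(t)\sqsubseteq y(t')$.

By Lemma 2.4(2), Step 3 extends to $W$. Let $h(x)$ be any forest with yield $x$. Every list entry is followed in the yield by a letter of its own, so $|h(x)|\le|x|$. Thus $h$ is a reflection. ∎

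The third lemma shows that tests which are not tame can measure out an exact piece of some periodic list.

**Lemma 3.6.** *If $\mathcal T$ is not tame, there is a non-empty word $z$ such that the only prefix $v$ of $zzz\cdots$ with $z\sqsubseteq v$ is $z$ itself.*

*Proof.* The set $E$ of words without a contractible factor is infinite, regular and closed under factors. By the pumping lemma, some non-empty word has all its powers in $E$. Let $z$ be a shortest such word.

We claim that no factor $aw$ of a power of $z$, with $w\ne\epsilon$, satisfies $a\preceq aw$. Suppose one does. Let $z_1$ be a cyclic shift of $z$ such that $aw$ is a prefix of a power of $z_1$. All powers of $z_1$ are in $E$. Write $|w|=q|z|+t$ with $0\le t<|z|$.

If $t=0$, then $aw$ ends in $a$ and is contractible, which is impossible. So $t>0$, and $z_1^{q+1}=awx$ for some word $x$. The word $z_2=ax$ is non-empty and has length $|z|-t$. By minimality of $z$, some power $z_2^n$ has a contractible factor $cuc$.

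Insert $w$ after the first letter of each copy of $z_2$. This turns $z_2^n$ into $z_1^{(q+1)n}$. The factor delimited by the same two occurrences of $c$ becomes a word $cu'c$. It arises from $cuc$ by replacing some letters $a$ with $aw$, so $c\preceq cuc\preceq cu'c$. A power of $z_1$ thus has a contractible factor. This contradiction proves the claim.

Now let $z=a_1\cdots a_n$, and let $v=v_1\cdots v_n$ be a prefix of $zzz\cdots$ with $v_i\in K_{a_i}$. Each $v_i$ is non-empty. So $v_1$ begins with $a_1$, and the claim gives $v_1=a_1$. Then $v_2$ begins with $a_2$, so $v_2=a_2$. Continuing in this way, $v=z$. ∎

*Proof of Theorem 3.2.* (a)⇒(b) follows from Lemma 3.5, since spaces are wqos.

(b)⇒(c). One direction is Lemma 3.3. If $GT_{G_0}$ is infinite, it has an infinite derivation. The subgoals selected in that derivation form an infinite, finitely branching tree under the ancestor relation. By König's lemma there is an infinite sequence of them, each an ancestor of the next. They are calls, because library literals have no descendants. By (b), $\sqsubseteq$ is a wqo on the calls of the program. So the sequence yields a $\mathcal T$-loop goal.

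(c)⇒(d). Generate $GT_{G_0}$ breadth-first. Answer "non-terminating" at the first $\mathcal T$-loop goal, and "terminating" if the tree is exhausted without one. By (c), this procedure halts and is correct.

(d)⇒(a). Suppose $\mathcal T$ is not tame, and take $z=a_1\cdots a_n$ from Lemma 3.6. One non-recursive clause defines a predicate $above(X)$ that succeeds exactly when $z\sqsubseteq X$. It splits $X$ into pieces $V_1,\dots,V_n$. For each $i$ and each $(x,T,y)\in C_{a_i}$, it forms $xV_iy$ with $cat$ and applies $T$, as in (1).

We simulate a deterministic two-counter machine, representing the counter value $k$ by $z^{k+1}$. Each instruction $\ell$ becomes a predicate with two inputs. The instruction "increment the first counter and go to $\ell'$" becomes
$$\ell(X,Y)\leftarrow cat(z,X;X'),\ \ell'(X',Y).$$
The instruction "if the first counter is zero go to $\ell'$, otherwise decrement it and go to $\ell''$" becomes
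$$\begin{aligned}\ell(X,Y)&\leftarrow above(X),\ \ell'(X,Y).\\\ell(X,Y)&\leftarrow split(X;U,X'),\ above(U),\ \Sigma^+(X'),\ \ell''(X',Y).\end{aligned}$$
The second counter is treated symmetrically, and the halting instruction has no clause.

Let $X=z^{k+1}$. By Lemma 3.6, $above(X)$ succeeds exactly when $k=0$. In the last clause, $above(U)$ succeeds exactly when $U=z$. Then $X'=z^k$, which is non-empty exactly when $k\ge1$. So the tree for the initial instruction with inputs $(z,z)$ is finite if and only if the machine halts from zero counters. This is undecidable [Minsky 1967]. ∎

**Example 3.1.** Fix $n\ge1$ and allow all of the following tests together: emptiness, non-emptiness, $member(a,X)$, "$ab$ is a factor of $X$", "$X$ begins with $a$", "$X$ ends with $a$", and "$|X|\equiv i\pmod n$". Then $awa$ is contractible whenever $n$ divides $|aw|$. Every word longer than $n|\Sigma|$ has such a factor. So termination is decidable.

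**Example 3.2.** Over $\{a,b\}$, allow only non-emptiness and the tests "$aaa$ is a factor" and "$bbb$ is a factor". The word $a\cdot a\cdot a$ contains $aaa$, but $a\cdot(ab)^ja\cdot a$ does not when $j\ge1$. Hence $(ab)^ja$ is not contractible, and by symmetry neither is $(ba)^jb$. No power of $ab$ has a contractible factor, so termination is undecidable.

**Example 3.3.** Let $\mathcal B$ be a family of subsets of $\Sigma$. Add to $\mathcal M_\Sigma$ the negative tests "no element of $X$ is in $B$", for $B\in\mathcal B$. Then termination is decidable if and only if $\mathcal B$ is a chain under inclusion.

Indeed, if $a\in B\setminus B'$ and $b\in B'\setminus B$, no power of $ab$ has a contractible factor. If $\mathcal B$ is a chain, rank each letter by the number of sets containing it. Then $awa$ is contractible whenever no letter of $w$ outranks $a$. A word without a contractible factor therefore contains each of its highest-ranked letters only once. Induction on the rank bounds its length.

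Negation cannot be extended to the predicates defined by the program. A clause that splits $X$ into two non-empty lists defines $|X|\ge2$. Its negation is the test $|X|\le1$, under which no word is contractible. By Theorem 3.2, termination then becomes undecidable for every $\mathcal T$.

## 4. Characterizing the Complexity of Termination

A *pushdown channel system* has finitely many states, a stack, and finitely many FIFO channels over an alphabet $\Sigma$. A rule $(q,\gamma,op,q',\gamma_1\cdots\gamma_j)$, with $0\le j\le2$, changes the state from $q$ to $q'$ and replaces the top stack symbol $\gamma$ by $\gamma_1\cdots\gamma_j$. Its operation $op$ sends a letter to the right end of a channel, receives a given letter from the left end, or does nothing. The initial stack has one symbol.

Faults may occur between rules. In a *lossy* system, a fault deletes any letter from a channel. In a *priority* system, $\Sigma=\{0,\dots,d\}$ and a fault replaces a factor $ab$ with $a\le b$ by $b$. The stack is reliable. A system *terminates* if no run from its initial configuration applies infinitely many rules.

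**Theorem 4.1.**

1. *For every tame $\mathcal T$ there is $\alpha<\varepsilon_0$ such that $\mathrm{TERM}(\mathcal T)\in\mathbf F_\alpha$.*
2. *Termination of $\mathcal T$-programs is $\mathbf F_{\varepsilon_0}$-complete when $\Sigma$ and a tame $\mathcal T$ are part of the input.*
3. *Termination of $\mathcal M_\Sigma$-programs is $\mathbf F_{\omega^{\omega^\omega}}$-complete when $\Sigma$ is part of the input.*
4. *Termination of pushdown lossy channel systems is $\mathbf F_{\omega^{\omega^\omega}}$-complete. Hardness holds with one channel.*

*The breadth-first search for a loop goal attains the upper bounds in items 1–3.*

We use two published results. The first is that termination of priority channel systems without a stack is $\mathbf F_{\varepsilon_0}$-hard [Haase et al. 2014]. The second bounds descending sequences of ordinals.

**Lemma 4.2** [Schmitz 2014; 2016]. *Let $\omega\le\alpha\le\varepsilon_0$. Let $e$ and $g$ be strictly increasing primitive recursive functions with $g(x)>x$. There is $p\in\mathscr F_{<\alpha}$ such that $e(n+l)\le F_\alpha(p(n))$ whenever*
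$$\min(\omega^\alpha,\omega_n)>\beta_0>\dots>\beta_l\quad\text{and}\quad N\beta_i\le g^i(n)\text{ for all }i.$$

This form is obtained as follows. Theorem 3.3 of Schmitz [2014] bounds $l$ by the Cichoń function $g_\gamma(x)$, for $\beta_0<\gamma<\varepsilon_0$ and $x\ge\max(n,N\gamma)$. Take $\gamma=\omega^\alpha$, or $\gamma=\omega^{\varepsilon_0(x)}$ if $\alpha=\varepsilon_0$. Then $g_\gamma(x)\le F_{g,\alpha}(x)$, where $F_{g,\alpha}$ is defined like $F_\alpha$ with $g$ in place of the successor. The bounds in Theorem 4.2 and Lemma 4.6 of Schmitz [2016] absorb $g$ and $e$ into $p$.

For the upper bounds, let $\|W\|$ be the length of the expression for a space $W$. Assign ordinals below $\varepsilon_0$ to blocks by
$$o(X_1^*\times\dots\times X_d^*)=\omega^{\omega^{o(X_1)}\oplus\dots\oplus\,\omega^{o(X_d)}},$$
and let $o(W)$ be the natural sum of the ordinals of the blocks of $W$. Then $N(o(W))\le\|W\|$.

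**Lemma 4.3.** *For every space $W$ and $x\in W$, there are a space $W/x$ with $o(W/x)<o(W)$ and a reflection from $\{y\in W:x\not\le y\}$ into $W/x$. Moreover, $\|W/x\|$ is bounded by a fixed primitive recursive function of $\|W\|+|x|$.*

*Proof.* Use induction on the construction of $W$. Let $x=(x_1,\dots,x_d)$ lie in the block $B=\prod_iX_i^*$. The other blocks are kept, with the identity map.

For $y\in B$ with $x\not\le y$, take the least $i$ with $x_i\not\le y_i$. Write $X=X_i$ and $x_i=(e_1,\dots,e_n)$. Matching $x_i$ greedily in $y_i$ fails at some entry $e_t$, where $1\le t\le n$. This gives
$$y_i=u_1f_1u_2\cdots f_{t-1}u_t,$$
where the $f_j$ are entries and no entry of the list $u_j$ is $\ge e_j$. Apply the reflection for $X/e_j$ to each entry of $u_j$. In this way $y$ is mapped into
$$C_{i,t}=\prod_{k\ne i}X_k^*\times X^{t-1}\times(X/e_1)^*\times\dots\times(X/e_t)^*.$$
The size does not grow. If the images of $y$ and $y'$ lie in the same $C_{i,t}$ and are ordered, then $u_j\le u'_j$ and $f_j\le f'_j$ for all $j$, and the other components are ordered too. So $y\le y'$.

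Let $W/x$ be $W$ with $B$ replaced by the union of all $C_{i,t}$. Each block of $C_{i,t}$ arises from $B$ by replacing $X^*$ with finitely many factors $Y^*$, and each such $Y$ has $o(Y)<o(X)$. For $Y=X/e_j$ this is the induction hypothesis. Otherwise $Y^*$ is a factor of a block of $X$, so $o(Y)<\omega^{\omega^{o(Y)}}\le o(X)$.

Every new block therefore has ordinal below $o(B)$. Since $o(B)$ is a power of $\omega$, their natural sum is also below $o(B)$. Finally, the construction is primitive recursive in $W$ and $x$, which gives the bound on $\|W/x\|$. ∎

Suppose $(\Sigma^*,\sqsubseteq)$ reflects into $W$. For a program $P$, let $W_P$ be the disjoint union of one copy of $W^k$ for each non-library predicate with $k$ inputs. The calls reflect into $W_P$, where the size of a call is the total length of its inputs.

**Lemma 4.4.** *For each $\alpha$ with $\omega\le\alpha\le\varepsilon_0$ there is $p\in\mathscr F_{<\alpha}$ with the following property. If $o(W_P)<\alpha$, the breadth-first search for a $\mathcal T$-loop goal stops within time $F_\alpha(p(n))$, where $n$ is the total size of $\mathcal T$, $P$, $G_0$ and $W_P$.*

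*Proof.* Consider a derivation $G_0,\dots,G_l$ without $\mathcal T$-loop goals. To each subgoal $L$ we attach a space $W_L$ and a reflection $h_L$ into it. The domain of $h_L$ is the set of calls $B$ such that no ancestor $A$ of $L$ satisfies $A\sqsubseteq B$.

The top call gets $W_P$. Suppose a call $A$ is selected and resolved. It lies in the domain of $h_A$, because there is no loop goal. Give each body literal the space $W_A/h_A(A)$, with the composition of $h_A$ and the reflection of Lemma 4.3. This is defined on the required calls, since $A\not\sqsubseteq B$ implies $h_A(A)\not\le h_A(B)$. All other subgoals keep their spaces and maps.

Put
$$\beta_i=\bigoplus_{L\text{ in }G_i}\omega^{o(W_L)}.$$
A library step removes one summand. A resolution step replaces one summand by finitely many smaller powers of $\omega$. Hence $\beta_0>\dots>\beta_l$. Also $\beta_0<\omega^\alpha$. Each level of list nesting adds two exponentials, so $\beta_0<\omega_{2n}$.

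Let $n_i$ be the maximum of $n$, the size of $G_i$, and all $\|W_L\|$ for $L$ in $G_i$. One step increases the size of a goal at most polynomially. By Lemma 4.3, $n_{i+1}\le g(n_i)$ for a fixed increasing primitive recursive $g$. Thus $N\beta_i\le n_i\le g^i(2n)$.

Lemma 4.2 now bounds $l$. For the largest possible $l$, the search stops by depth $l+1$. Its running time is then at most $e(n+l)$ for a fixed primitive recursive $e$. Lemma 4.2 gives the stated bound. ∎

For the lower bounds, let $\mathcal P_d$ be the test set over $\{0,\dots,d\}$ that consists of $\Sigma^+$ and the languages $\{0,\dots,a\}^*a$. Replacing a letter $a$ by a word of $\{0,\dots,a\}^*a$ changes neither the largest nor the last letter of a list. It follows that $K_a=\{0,\dots,a\}^*a$. A word without a contractible factor contains its largest letter only once, so by induction it is shorter than $2^{d+1}$. Hence $\mathcal P_d$ is tame.

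**Lemma 4.5.** *Termination of pushdown lossy channel systems reduces in polynomial time to termination of $\mathcal M_\Sigma$-programs. Likewise, termination of priority systems reduces to termination of $\mathcal P_d$-programs.*

*Proof.* In both cases each $K_a$ is a test, and two properties hold:

- (i) if a fault turns $x$ into $y$, then $y\sqsubseteq x$;
- (ii) if $v\in K_a$, faults can turn $vx$ into $ax$.

Represent the channels by a tuple of lists, and define a non-recursive predicate $op(\bar X;\bar Y)$ for each operation. Sending $a$ replaces the relevant list $X$ by the result $Y$ of $cat(X,[a];Y)$. Receiving $a$ replaces it by the result $Y$ of $split(X;U,Y),K_a(U)$.

For each rule $(q,\gamma,op,q_0,\gamma_1\cdots\gamma_j)$ and all states $q_1,\dots,q_j$, take the clause
$$[q,\gamma,q_j](\bar X;\bar X_j)\leftarrow op(\bar X;\bar X_0),\ [q_0,\gamma_1,q_1](\bar X_0;\bar X_1),\dots,[q_{j-1},\gamma_j,q_j](\bar X_{j-1};\bar X_j).$$
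The top call $start$ has one clause for each state $q$. That clause calls $[q_{in},\gamma_{in},q]$ on the initial channel contents, where $q_{in}$ and $\gamma_{in}$ are the initial state and stack symbol.

The bracketed subgoals of a goal spell out a stack, and the first of them carries the current state. An infinite derivation applies infinitely many of the displayed clauses. By (ii) it describes an infinite run, with faults occurring just before receptions.

Conversely, take an infinite run and follow its rules. As the last index of each bracketed subgoal, choose the state in which its stack position is vacated, or a fixed state if this never happens. By (i) and Lemma 2.4, each split can be chosen so that every channel content remains a $\mathcal T$-projection of the corresponding list. This gives an infinite derivation. ∎

We now construct hard lossy systems with one channel. They work in *passes*, using two copies of their alphabet alternately, each with an end marker. A pass receives letters of the current copy up to the marker. It sends a word in the other copy, followed by that copy's marker. So a pass reads a subword of the word written by the previous pass, or blocks if the marker was lost. Every pass below is finite, since it only reads the old word and possibly pops part of the stack.

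With the stack, a system can verify that nothing was lost during a computation. Only losses before and after the computation go unnoticed.

**Lemma 4.6.** *Let $M$ be a Turing machine with one semi-infinite tape that computes a word function $\varphi$ in fewer than $2^{|y|+c}$ steps on every input $y$. From $M$ and $c$ one can construct, primitive recursively, a subroutine with the following properties when the last word written is $y$.*

1. *It has no infinite run.*
2. *If it returns, the stack is unchanged and the last word written is $\varphi(y')$ for some subword $y'$ of $y$.*
3. *If nothing is lost, it returns with $\varphi(y)$.*

*Proof.* The subroutine has four stages.

*Padding.* Push a stack marker. Copy the word, pushing one token per letter, and append $2^c$ blanks. For each token, pop it and make a pass that doubles every blank. Pop the marker. Without losses there are now $2^{|y|+c}$ blanks.

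*Counting.* Push a stack marker. In one pass, read a subword $y'$ of $y$ followed by blanks, and write the corresponding initial configuration of $M$. Push one token for each letter written.

*Simulation.* Repeat the following pass until the halting state has been written. The pass rewrites a configuration into its successor, writing exactly as many letters as it reads. On a second track it keeps all existing ticks and ticks one more letter. It blocks if the word read is not a configuration, if the successor does not fit, or if no unticked letter remains.

*Checking.* In a last pass, write the output of $M$ and pop one token for each letter read. Block unless the tokens and letters run out together. Pop the marker.

Each simulation pass reduces the number of unticked letters, so property 1 holds. If the check succeeds, the last pass read as many letters as the counting pass wrote. Simulation passes preserve length, so no letter was lost in between. The simulation on $y'$ was therefore exact, which gives property 2. Without losses, the padding provides enough space and enough letters to tick, which gives property 3. ∎

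**Lemma 4.7.** *Termination of pushdown lossy channel systems with one channel is $\mathbf F_{\omega^{\omega^\omega}}$-hard.*

*Proof.* Let $\Omega=\omega^{\omega^\omega}$. Let $M_0$ be a deterministic machine that runs in time $F_\Omega(p(|s|))$ on input $s$, where $p\in\mathscr F_{<\Omega}$. Put $n=p(|s|)$ and $k=n+2$. We construct, primitive recursively in $n$ and $s$, a system that has an infinite run exactly when $M_0$ accepts $s$. This suffices, since $\mathbf F_\Omega$ is closed under complement.

*Codes.* We use the ordinal codes of Karandikar and Schmitz [2013], over $\Delta=\{\#,b_0,\dots,b_{k-1}\}$. For $u\in\Delta^*$, let $\eta(u)$ be the ordinal sum, from left to right, of one term $\omega^i$ for each occurrence of a letter $b_i$. Put
$$val(w)=\bigoplus_{w=u\#v}\omega^{\eta(u)}<\omega^{\omega^k}.$$
Ordinal addition is weakly monotone in both arguments. Hence deleting letters never increases $val$.

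Every $\tau<\omega^{\omega^k}$ has a code. Write $\tau=\omega^{\gamma_1}\oplus\dots\oplus\omega^{\gamma_r}$ with $0=\gamma_0\le\gamma_1\le\dots\le\gamma_r$. Let $u_i$ spell, in the letters $b_j$, the Cantor normal form of the ordinal $\delta_i$ with $\gamma_{i-1}+\delta_i=\gamma_i$. Then $code(\tau)=u_1\#\cdots u_r\#$ has value $\tau$.

*A recursion for $F_\Omega$.* Write $\tau=\omega\cdot\alpha+i$ with $i<\omega$, and put $\Phi_\tau=F_\alpha^i$. Call $\tau$ *basic* if $\alpha=0$ or $i=0$. In that case $\Phi_\tau(x)=x+i$. Otherwise
$$\Phi_\tau(x)=\Phi_{\tau-1}\big(\Phi_{\tau\langle x\rangle}(x)\big),\qquad\tau\langle x\rangle=\begin{cases}\omega\cdot\alpha'+x+1&\text{if }\alpha=\alpha'+1,\\\omega\cdot\alpha(x)+1&\text{if }\alpha\text{ is a limit.}\end{cases}\tag{2}$$
Both $\tau-1$ and $\tau\langle x\rangle$ are below $\tau$. For $\tau_0=\omega^{\omega^{n+1}}+1$ we have $\Phi_{\tau_0}(n)=F_\Omega(n)$.

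Define $\varphi$ on words $1^xw$ with $w\in\Delta^*$ and $\tau=val(w)$ by
$$\varphi(1^xw)=\begin{cases}1^{\Phi_\tau(x)}&\text{if }\tau\text{ is basic},\\1^x\diamond code(\tau-1)^R\diamond code(\tau\langle x\rangle)^R&\text{otherwise.}\end{cases}$$
Here $\diamond$ is a new letter and $R$ denotes reversal. On other words $\varphi$ returns $\epsilon$. The function is computable in time polynomial in $k$ and the input length. So Lemma 4.6 applies, with $c$ computed from $k$.

*The system.* Between rounds, the last word written has the form $1^x$, and the stack reads $w_1\diamond\cdots w_j\diamond\bot$ from the top, with $w_i\in\Delta^*$. Initially $x=n$ and the only stacked word is $code(\tau_0)$. While $j>0$, the system performs the following round.

1. In one pass, copy the $1$s, pop $w_1\diamond$, and write $w_1$ after the $1$s.
2. Run the subroutine for $\varphi$.
3. In one pass, copy the $1$s and push all other letters. Block unless the word read is in $1^*$ or in $1^*\diamond\Delta^*\diamond\Delta^*$.

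When $j=0$, the system runs the subroutine of Lemma 4.6 for a second function. This function maps $1^x$ to $1$ if $M_0$ accepts $s$ within $x$ steps, and maps every other word to $\epsilon$. The system then tries to receive a $1$. If it succeeds, it enters an endless loop.

*Every run has finitely many rounds.* In step 2, $\varphi$ is applied to some $1^{x'}w'$, where $w'$ is a subword of $w_1$. Step 3 pushes either nothing or two words. In the latter case both separators have survived. The two words, read from the top, are then subwords of codes of ordinals below $val(w')\le val(w_1)$. So $\bigoplus_i\omega^{val(w_i)}$ decreases in every completed round, whatever losses occur. Each round is finite by Lemma 4.6(1).

*Correctness.* An infinite run must therefore reach the endless loop. By Lemma 4.6(2), this implies that $M_0$ accepts $s$.

Conversely, consider the run without losses. By (2), each round preserves the number $\Phi_{val(w_j)}(\cdots\Phi_{val(w_1)}(x)\cdots)$. The rounds thus end with $x=F_\Omega(n)$. If $M_0$ accepts $s$, this run enters the endless loop. ∎

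*Proof of Theorem 4.1.* For tame $\mathcal T$, take $W$ from Lemma 3.5. The size of $W_P$ is primitive recursive in the input. Every factor $X^*$ of a block of $W_P$ has $o(X)<o(W)$, so
$$o(W_P)<\omega^{\omega^{o(W)}}<\varepsilon_0.$$
Lemma 4.4 gives item 1 with $\alpha=\omega^{\omega^{o(W)}}$, and the upper bound in item 2 with $\alpha=\varepsilon_0$. Hardness in item 2 follows from Lemma 4.5, the tameness of $\mathcal P_d$, and the theorem of Haase et al. [2014].

For $\mathcal M_\Sigma$, take $W=\Sigma^*$, where $\Sigma$ is a space of $|\Sigma|$ points. Then $o(W_P)$ is a finite natural sum of ordinals $\omega^{\omega^{|\Sigma|}\cdot k}$ with $k$ finite. It is below $\omega^{\omega^\omega}$, so Lemma 4.4 gives the upper bound in item 3. Lemma 4.7 gives the lower bound in item 4. Lemma 4.5 transfers each of these bounds to the other item. ∎

## 5. Related Work

Loop goals are due to Shen et al. [2003], and Shen et al. [2009] developed them into a predictor. Their results cover general logic programs, but use either an infinite chain or a heuristic cut-off. Bol et al. [1991] showed that no loop check is both weakly sound and complete for all programs, and found classes of function-free programs for which sound checks are complete. Theorem 3.2 concerns programs whose lists grow without bound. Within that family it also gives a converse: where one loop goal does not decide termination, no algorithm does.

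The combinatorics of Section 3 comes from formal language theory. Orders of the form $\sqsubseteq$ were studied by Kunc [2005] in connection with language inequalities. Bucher et al. [1985] characterized the context-free derivation relations that are wqos by one-sided and two-sided unavoidability conditions. Klíma and Kolegar [2022] applied that result to orders arising from finite ordered semigroups. The claim inside Lemma 3.6 is a form of the passage between the two conditions. Inserting only near the left end, in Lemma 3.5, follows Ehrenfeucht et al. [1983]. What we add is that this boundary coincides with decidability of termination, together with complexity bounds for the whole decidable side.

Lemma 3.3 is a monotonicity argument of the kind used for well-structured transition systems [Finkel and Schnoebelen 2001]. Leroux et al. [2014] decided termination of well-structured pushdown systems and proved hyper-Ackermannian bounds when the data are vectors of natural numbers. Lossy channel systems without a stack are $\mathbf F_{\omega^\omega}$-complete [Chambart and Schnoebelen 2008; Schmitz and Schnoebelen 2011]. Theorem 4.1(4) shows that a stack raises this index by exactly one exponential.

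Lemma 4.3 uses the residuals and reflections of Schmitz and Schnoebelen [2011]. The measure in Lemma 4.4 is the multiset ordering of Dershowitz and Manna [1979], and its extra exponential parallels Tait's [1961] analysis of nested recursion. The hardness in Theorem 4.1(2) is inherited from Haase et al. [2014]. They treated the priority order, whereas our upper bound covers every tame test set and arbitrary recursion. Lazić [2013] and Schmitz and Zetzsche [2019] used a stack to certify inexact computations on counters. Lemmas 4.6 and 4.7 apply that idea to a channel and also ensure that faults cannot create an infinite run.

## 6. Conclusions and Future Work

We have classified termination of append programs with concrete queries, for every finite set of regular tests that includes non-emptiness. If the set is tame, one $\mathcal T$-loop goal is necessary and sufficient for non-termination. Otherwise termination is undecidable. The search for a loop goal is optimal in the fast-growing hierarchy, both over all tame sets and for membership tests over arbitrary alphabets. The second case also determines the complexity of termination for pushdown lossy channel systems.

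Several questions remain. For an individual tame set we have given only an upper bound, and its exact level might be computable from the tests. Our undecidability proof uses the non-emptiness test, and we do not know the classification without it. It would also be useful to know whether decidability still implies an exact loop-goal test when the library contains list transformations other than `append`, or when lists are replaced by arbitrary terms.
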